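# ADAPTATION TO THE ERROR LAW IN RANDOM DESIGN REGRESSION VIA ESTIMATOR SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a regression function, up to an additive constant, from an i.i.d. uniform design. The errors are independent of the design and otherwise arbitrary: they need no moments, stationarity or mixing, and may be deterministic. For regular histogram models, we prove that any oracle inequality attainable when the law of the errors is known remains attainable when it is not. The cost is a factor ln n in the dimension and a factor ln³ n in the bias. The law must belong to a given family whose entropy is at most a constant times the dimension. Every member of a given countable family qualifies for large n, and the entropy condition is sharp up to logarithms. The procedure selects among arbitrary estimators, with no remainder term involving the noise level. Given a bound on the bias, it also yields a confidence band that is valid for every error sequence. We extend these results to piecewise polynomials for Hölder functions of one variable. As an application, one estimator attains, up to logarithms, the usual rate under any errors of bounded variance and the noiseless rate when the errors are a bounded orbit of an unknown, sufficiently smooth map.

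*Key words and phrases.* Nonparametric regression, dependent errors, estimator selection, oracle inequality, confidence band, randomization.

## 1. Introduction

Suppose that we observe

$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $X_i$ are i.i.d. and the error vector $\varepsilon$ is independent of them. This paper asks how much is lost by not knowing the law of $\varepsilon$.

Baraud, Comte and Viennet (2001) raised the question for penalized least squares. For β-mixing data, they obtain the best trade-off between the squared bias of a $D$-dimensional model and a variance term $\vartheta D/n$. The constant $\vartheta$ measures the dependence of the errors, and their penalty must dominate this term. In their Section 3.3 they suggest that this unknown threshold is the cost of dependence.

Their own example, $\varepsilon_i=\phi\varepsilon_{i-1}+u_i$, shows that much more than a constant is at stake. Let $f$ be an α-Hölder function of one variable, and suppose the law of the errors is known. The rate is $n^{-\alpha/(2\alpha+1)}$ for Gaussian $u_i$. Up to logarithms, it becomes $n^{-\alpha/(\alpha+1)}$ for uniform $u_i$ and $n^{-\alpha}$ for $u_i=\pm1$ (Section 3). So the right competitor is the best estimator built for the true law.

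Let $S_D$ be the space of regular histograms with $D$ cells, and let $b_D(f)$ be the uniform distance from $f$ to $S_D$. Let $V_P(m)$ be the smallest stochastic term that any estimator knowing $P$ can achieve in a bound of the form "error $\le K\,b_m(f)+V$ for all $f$". Given a family of laws $P$, we construct a single estimator $\tilde f$ that satisfies, with high probability,

$$\inf_{c\in\mathbb R}\|\tilde f-f-c\|_\infty\le C\min_D\big\{K(\ln n)^3\,b_D(f)+V_P(m_D)\big\},\qquad m_D\asymp D\ln n, \tag{1.2}$$

up to an arbitrarily small power of $n$. The minimum runs over those $D$ for which $m_D$ exceeds a constant times the description length of $P$ in the family. Nothing else is assumed about the laws. In particular, we need no formula for $V_P$ and no knowledge of how the competitor works.

Hold-out validation cannot give (1.2) in general. It compares estimators with a precision set by the noise variance, which may be infinite or far too coarse. Moreover, the errors in one part of the sample may say nothing about those in another. We therefore test every candidate on the actual error vector. Each cell of the histogram is copied many times, its observations are shared at random among the copies, and the copies are shuffled and masked. A candidate then cannot tell which cells are copies of each other. It can give nearly equal answers on copies only if its estimation error is nearly constant over all cells. Agreement is observable, so accuracy can be certified.

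The main difficulty is that $f$ is not constant on a cell. When the errors have a fine structure, a candidate may recognize copies from the distribution of $f$ inside them. We prevent this by adding noise whose first $\log_2 n$ moments are themselves random.

Let us turn to earlier work. Caron, Dedecker and Michel (2021) and Caron Parte, Dedecker and Michel (2026) give penalties for Gaussian errors with short or long memory. These penalties depend on the error law, and their calibration from data is assessed by simulation. Efromovich (1999), Yang (2001) and Kulik and Raimondo (2009) show that, with an i.i.d. design, long memory does not slow down the estimation of $f-\int f$. Hidalgo and Robinson (2002) adapt to unknown autocorrelation in linear regression.

Closest in aim are the ρ-estimators of Baraud, Birgé and Sart (2017). They adapt to a family of error densities, including irregular ones with fast rates, but for independent observations. Fast rates for irregular i.i.d. errors also appear in Jirak, Meister and Reiß (2014). General selection and aggregation theorems (Nemirovski (2000); Baraud, Giraud and Huet (2014)) have a remainder proportional to the noise variance. We know of no earlier result that competes with the best estimator for each member of an unrestricted family of dependent laws.

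Several ideas come from elsewhere. Competing with a decoder that knows the channel is the goal of universal decoding (Feder and Lapidoth (1998)). Testing and correcting a black box on randomized inputs is due to Blum, Luby and Rubinfeld (1993). Hiding information behind a bounded likelihood ratio is the principle of differential privacy (Dwork, McSherry, Nissim and Smith (2006)). Moment matching is a standard tool for lower bounds (Lepski, Nemirovski and Spokoiny (1999)). Confidence sets built from replicates, without a known rate, appear for independent data in Kuchibhotla, Balakrishnan and Wasserman (2024). Our weights follow Barron, Birgé and Massart (1999), and our last selection step follows Lepski (1991).

Our assumptions on the errors are far weaker than those of Baraud, Comte and Viennet (2001), but our assumption on the design is stronger. We need it to be i.i.d. with a known law, so we do not cover β-mixing designs or autoregression in the $X_i$.

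Section 2 describes the procedure and Section 3 gives examples. The main results are in Section 4, and Section 5 extends them to piecewise polynomials. Sections 6 to 8 contain the proofs.

## 2. The estimation procedure and the assumptions

We assume the following throughout.

**(H$_X$)** The $X_i$ are i.i.d. with the uniform law $\mu$ on $[0,1)^d$.

**(H$_\varepsilon$)** The random vector $\varepsilon\in\mathbb R^n$ is independent of $(X_1,\dots,X_n)$.

**(H$_f$)** The function $f$ is measurable and $\|f\|_\infty\le n$.

A constant can be moved from $f$ to the errors, so we measure loss by $\|g\|_\circ=\inf_c\|g-c\|_\infty$. We take $n$ larger than a numerical constant. We set $\ell=\lceil\log_2n\rceil$ and let $k$ be the smallest power of two with $k\ge128\ell$. No attempt is made to optimize constants.

The dimensions $D$ and $m$ are always powers of two. Let $\mathcal I_D$ be the partition of $[0,1)^d$ into $D$ congruent cells, obtained by halving along each coordinate in turn. Let $S_D$ be the space of functions that are constant on each cell. Put

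$$b_D(f)=\inf_{t\in S_D}\|f-t\|_\infty,\qquad \mathcal F(m,b)=\{g:\ b_m(g)\le b,\ \|g\|_\infty\le n^2\}.$$

### 2.1. The candidates

We say that $g'$ is *ρ-close* to $g$ if $\mu(|g'-g-c|>\rho)\le 1/256$ for some constant $c$. By Markov's inequality, a bound in any $\mathbb L^p$ norm implies a bound of this kind.

An estimator has *accuracy ρ at level η on $\mathcal F(m,b)$ under $P$* if, for every regression function $g\in\mathcal F(m,b)$, it is ρ-close to $g$ with probability at least $1-\eta$ when $\varepsilon$ has law $P$.

Two laws on $\mathbb R^n$ are *δ-near* if they can be coupled so that $\max_i|\varepsilon_i-\varepsilon_i'|\le\delta$ with probability at least $1-1/n$.

We are given a countable set of indices $j$, with weights $x_j\ge0$ such that $\sum_je^{-x_j}\le1$. For each $j$, $m$ and $b$, we are given an estimator $\hat g_{j,m,b}$, possibly randomized. These *candidates* are only assumed to be measurable.

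### 2.2. One run

Fix $D\le n$ and $0<b\le2n$, and set

$$M=kD,\qquad m=2M,\qquad s=2^{13}\ell^2b,\qquad b^+=2^{15}\ell^3b.$$

All the draws below use fresh randomness.

*Step 1: copies.* Split $\mathcal I_m$ into two fixed sets $\mathcal L_1,\mathcal L_2$ of $M$ cells each. Let $\mathcal U=\mathcal I_D\times\{1,\dots,k\}$, and draw independent uniform bijections $\pi_1:\mathcal U\to\mathcal L_1$ and $\pi_2:\mathcal U\to\mathcal L_2$. For $u=(I,l)$, the cells $\pi_1(u)$ and $\pi_2(u)$ are *twins* and $I$ is their *parent*. Thus each parent has $2k$ children.

*Step 2: masks.* For each $J\in\mathcal I_m$, draw $G_J$ uniformly in $[-2^{10}n,2^{10}n]$ and $\zeta_J$ uniformly in the box $\mathcal B=\prod_{h=1}^\ell[-8^{-h},8^{-h}]$. With $\varphi(x)=1/(\pi\cosh x)$ and $\varphi_h=\varphi^{(h)}/h!$, define

$$\lambda_\zeta=\varphi+\sum_{h=1}^\ell\zeta_h\varphi_h .$$

This is a probability density by Claim 1 below.

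*Step 3: a new sample.* For each $i$, choose $J_i$ uniformly among the children of the cell that contains $X_i$. Draw $X_i'$ uniformly in $J_i$ and $W_i$ with density $\lambda_{\zeta_{J_i}}$. Set $Y_i'=Y_i+G_{J_i}+sW_i$.

*Step 4: testing.* Call $j$ *eligible* if $x_j\le m/512$. For each eligible $j$, compute $\hat g_{j,m,b^+}$ from the sample $(X_i',Y_i')_{i\le n}$. Let $\hat\theta_{j,J}$ be its lower median on $J$, and put $Z_{j,J}=\hat\theta_{j,J}-G_J$. Let $\hat\rho_j$ be the smallest $\rho\ge0$ such that

$$|Z_{j,\pi_1(u)}-Z_{j,\pi_2(u)}|>\rho\quad\text{for at most } M/32 \text{ values of } u.$$

*Step 5: output.* Let $\hat\jmath$ minimize $\hat\rho_j$, with ties broken in a fixed order, and put $\hat\rho_{D,b}=\hat\rho_{\hat\jmath}$. On each $I\in\mathcal I_D$, let $\hat f_{D,b}$ be a median of the $k$ numbers $Z_{\hat\jmath,\pi_1(I,l)}$. If no index is eligible, put $\hat\rho_{D,b}=\infty$ and $\hat f_{D,b}=0$.

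### 2.3. The final estimator

Fix $K\ge1$ and $A\ge1$, and let $\mathcal G$ be the set of powers of two in $[n^{-A},2n]$. Perform a run for each $D\le n$ and $b\in\mathcal G$.

Call $b$ *active* if $\hat\rho_{D,b}\le6Kb^+$ for some $D$. In that case let $D(b)$ be the largest such $D$, and put $\hat f_b=\hat f_{D(b),b}$. Let $\hat b$ be the smallest active $b$ such that

$$\|\hat f_b-\hat f_{b_1}\|_\circ\le14Kb_1^+\quad\text{for all active } b_1\ge b. \tag{2.1}$$

We set $\tilde f=\hat f_{\hat b}$, or $\tilde f=0$ if no $b$ is active.

## 3. Examples

Let $\Sigma(\alpha,L)$ be the usual Hölder ball. Its members have derivatives up to order $\lceil\alpha\rceil-1$ bounded by $L$, and those of that order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

This section covers two cases:

- histograms ($q=0$), with any $d$ and $0<\alpha\le1$;
- the piecewise polynomials of degree $q\ge1$ of Section 5, with $d=1$ and $1\le\alpha\le q+1$.

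We consider the following autoregressive errors.

**(H$_T$)** The errors satisfy $|\varepsilon_i|\le R$ for all $i$, and $\varepsilon_i=T(\varepsilon_{i-1},\dots,\varepsilon_{i-p})+u_i$ for $i>p$. The map $T$ is Lipschitz on $\mathbb R^p$ and of class $C^\beta$ for some integer $\beta\ge1$. The $u_i$ are i.i.d., independent of $\varepsilon_1,\dots,\varepsilon_p$, and satisfy $|u_i|\le a$. For some $\kappa\ge0$ and $c_0>0$,

$$\min\{\mathbb P(u_i\ge a-z),\ \mathbb P(u_i\le-a+z)\}\ge c_0z^\kappa,\qquad 0<z\le1.$$

Uniform innovations give $\kappa=1$. Innovations equal to $\pm1$ with equal probabilities give $\kappa=0$. So does $a=0$, in which case the errors are a deterministic, possibly chaotic, orbit.

**Proposition 1.** *There is an estimator $\tilde f$, depending only on $n,d,q$, with the following properties. For large $n$ and every $f\in\Sigma(\alpha,L)$, with probability at least $1-C/\ell$,*

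$$\|\tilde f-f\|_\circ\le C\ell^{\,4+3\alpha/d}\,r_n,$$

*where*

*(a) $r_n=n^{-\alpha/(2\alpha+d)}$ if $\mathbb E[n^{-1}\sum_i\varepsilon_i^2]\le\sigma^2$, whatever the dependence;*

*(b) $r_n=n^{-\gamma/(1+\kappa\gamma)}$ with $\gamma=\min(\alpha/d,\beta/p)$, under* (H$_T$).

*The constant $C$ and the threshold on $n$ depend on the parameters of the assumptions, but not on $f$.*

When $\beta/p\ge\alpha/d$, the exponent in (b) is optimal for $\kappa=0$ and for uniform innovations, even if the law is known.

**Proposition 2.** *Let $r_n=n^{-\alpha/d}$ for an arbitrary error law, or $r_n=n^{-\alpha/(\alpha+d)}$ under* (H$_T$) *with $u_i$ uniform on $[-a,a]$, $a>0$. There is $c>0$ such that, for large $n$, every estimator $\hat f$ satisfies $\mathbb P(\|\hat f-f\|_\circ\ge cr_n)\ge1/4$ for some $f\in\Sigma(\alpha,L)$.*

## 4. The main results

Our first theorem describes one run. The reported radius is always valid, and it is small as soon as one eligible candidate is accurate.

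**Theorem 1.** *Assume* (H$_X$), (H$_\varepsilon$), (H$_f$) *and $b_D(f)\le b$.*

*(i) Whatever the candidates and the law of $\varepsilon$,*

$$\mathbb P\big(\|\hat f_{D,b}-f\|_\circ>\hat\rho_{D,b}+b\big)\le4/n.$$

*(ii) Suppose that, for some eligible $j$, the candidate $\hat g_{j,m,b^+}$ has accuracy ρ at level η on $\mathcal F(m,b^+)$ under a law that is $(b/n^2)$-near that of $\varepsilon$. Then*

$$\mathbb P\big(\hat\rho_{D,b}>2(\rho+b^+)\big)\le\eta+3/n.$$

The final estimator needs no knowledge of $D$ or $b$.

**Theorem 2.** *Assume* (H$_X$), (H$_\varepsilon$) *and* (H$_f$). *Let $D\le n$, $m=2kD$ and $0\le V\le n$. Suppose that, for every $b>0$, some $\hat g_{j,m,b}$ with $x_j\le m/512$ has accuracy $Kb+V$ at level η on $\mathcal F(m,b)$, under a law that is $n^{-A-2}$-near that of $\varepsilon$. Then, with probability at least $1-C_A\ell(\eta+\ell/n)$,*

$$\|\tilde f-f\|_\circ\le42\big\{2^{15}K\ell^3\,(b_D(f)+n^{-A})+V\big\}.$$

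We now apply this to the best estimators for known laws. Fix $K$ and η. Let $V_P(m)$ be the infimum of those $V\in[0,n)$ such that, for every $b>0$, some estimator has accuracy $Kb+V$ at level η on $\mathcal F(m,b)$ under $P$. We put $V_P(m)=\infty$ if there is no such $V$. This estimator may depend on $P$, $m$ and $b$.

**Corollary 1.** *Let $(\mathcal P_j)$ be countably many sets of laws on $\mathbb R^n$, with weights $x_j$, such that any two laws in the same set are $n^{-A-2}$-near. There is an estimator $\tilde f$ such that, under* (H$_X$), (H$_\varepsilon$) *and* (H$_f$), *for every $j$ and every error law $P\in\mathcal P_j$,*

$$\|\tilde f-f\|_\circ\le C\min_{D\le n,\ kD\ge256x_j}\big\{K\ell^3\,(b_D(f)+n^{-A})+V_P(2kD)\big\} \tag{4.1}$$

*with probability at least $1-C_A\ell(\eta+\ell/n)$. The constant $C$ is numerical.*

At dimension $m$, the corollary handles $e^{m/512}$ laws. This cannot be improved by more than logarithmic factors in the exponent.

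**Proposition 3.** *Let $D\ge2$, $m=2kD$, $2m\ell\le n$, $K\ge2$ and $\eta\ge1/n$. There is a family of at most $\exp(5m\ell^2)$ laws, each with $V_P(m)\le1/n$, that has the following property. For every estimator $\hat f$, there are $P$ in the family and $f\in S_D$ with $\|f\|_\infty\le1$ such that*

$$\mathbb P\big(\|\hat f-f\|_\circ\ge\tfrac18\sqrt{D/n}\big)\ge1/3.$$

**Comments.**

1. By definition, no estimator that knows $P$ has a smaller stochastic term than $V_P(m)$, even for the weak loss of Section 2.1. Inequality (4.1) attains this term in the uniform norm without knowing $P$.

2. The sets $\mathcal P_j$ may be singletons. Take any countable family of error processes, for instance all those that a computer program can simulate, with weights that do not depend on $n$. Since $k\ge128\ell$, the constraint $kD\ge256x_j$ is void for each fixed process once $n$ is large.

3. Uncountable families are covered by discretization. Suppose that the errors can be generated as functions of $r$ bounded real parameters, with a Lipschitz constant polynomial in $n$. Then weights of order $r\ln n$ suffice.

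4. When a bound $b$ on $b_D(f)$ is known, Theorem 1(i) gives a simultaneous confidence band for $f$, up to a constant. It is valid for every deterministic error sequence. By (ii), its width adapts to the law of the errors.

5. The randomness of the design is essential. With a fixed design $(z_i)$, the data $Y_i=t(z_i)$ arise both from $f=t$, $\varepsilon=0$ and from $f=0$, $\varepsilon_i=t(z_i)$. Each of these two error laws, if known, makes the problem noiseless.

6. The comparison is with oracle inequalities, that is, with the classes $\mathcal F(m,b)$. We do not claim to match the known-law minimax risk over a Hölder ball for every law. Nor do we claim computational efficiency, since a run evaluates every eligible candidate.

## 5. Generalization to piecewise polynomials

Let $d=1$ and $q\ge1$. In the definition of $\mathcal F(m,b)$, and hence of accuracy and of $V_P$, replace $S_m$ by the piecewise polynomials of degree at most $q$ on $\mathcal I_m$. The procedure is modified as described in Section 8.

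**Theorem 3.** *Let $f\in\Sigma(\alpha,L)$ with $1\le\alpha\le q+1$ and $L\le n$, and let $n\ge n_0(q)$. For the modified procedure, Theorems 1 and 2 and Corollary 1 hold for $D>q$, with $b_D(f)$ replaced by $LD^{-\alpha}$. The error bounds, including $\hat\rho_{D,b}+b$ and $2(\rho+b^+)$, are multiplied by a constant depending only on $q$.*

## 6. Proofs of the propositions

### 6.1. Proof of Proposition 1

We apply Theorem 2 or Theorem 3 with $K=\ell$, $A=q+1$ and $\eta=\ell^{-2}$. Here $S_m$ denotes the model of degree $q$. When $q=0$, we have $b_D(f)\le LD^{-\alpha/d}$. There are two kinds of candidates.

*Least squares.* The first candidate, with weight 1, is least squares on $S_m$. Let $\psi$ be the vector formed by an orthonormal basis of the polynomials of degree at most $q$ on the unit cell. Let $U_i$ be the rescaled position of $X_i$ in its cell, and let $\bar\varepsilon$ be the mean of the errors. Put

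$$\Gamma_J=\frac mn\sum_{X_i\in J}\psi(U_i)\psi(U_i)^\top,\qquad \xi_J=\frac mn\sum_{X_i\in J}(\varepsilon_i-\bar\varepsilon)\psi(U_i).$$

Given $\varepsilon$, the vector $\xi_J$ is a sum over $i\le n$ of independent terms, and its mean is zero. Hence $\mathbb E|\xi_J|^2\le C\sigma^2m/n$. Likewise $\mathbb E\|\Gamma_J-\mathrm{Id}\|^2\le Cm/n$.

Let $g\in\mathcal F(m,b)$. On a cell where $\|\Gamma_J-\mathrm{Id}\|\le1/2$, the estimator is uniformly within $C(b+|\xi_J|)$ of $g+\bar\varepsilon$. Suppose that $m\le cn/\ell^2$. The expected proportion of cells with $\|\Gamma_J-\mathrm{Id}\|>1/2$ or $|\xi_J|>C\sigma\ell\sqrt{m/n}$ is then at most $\eta/256$. By Markov's inequality, the accuracy at level η is $C(b+\sigma\ell\sqrt{m/n})$. Taking $m\asymp n^{d/(2\alpha+d)}$ proves (a).

*Feasibility estimators.* The other candidates are indexed by:

- positive integers $p,\beta,R,i_0$, with $\delta=2^{-i_0}$;
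- a number $a'\in\delta\mathbb N\cap[0,R]$;
- an element $T'$ of a minimal δ-net, for the uniform norm, of the ball of radius $R$ in $C^\beta([-R,R]^p)$.

The net has at most $\exp(C\delta^{-p/\beta})$ elements (Kolmogorov and Tikhomirov (1959)). Take as weight $1+p+\beta+R+i_0$ plus the logarithm of the number of pairs $(a',T')$. Then $\sum_je^{-x_j}\le1$ and $x_j\le C\delta^{-p/\beta}$. We extend $T'$ to $\mathbb R^p$ by clipping its arguments.

Let $\mathcal N$ be an $n^{-A}$-net of $\{t\in S_m:\|t\|_\infty\le2n^2\}$, with $\ln|\mathcal N|\le Cm\ell$. Put $h=(pR+1)(b+n^{-A})+2\delta$. The candidate returns the first $t\in\mathcal N$ whose residuals $v_i=Y_i-t(X_i)$ satisfy

$$|v_i-T'(v_{i-1},\dots,v_{i-p})|\le a'+h\quad\text{for all } i>p, \tag{6.1}$$

and returns 0 if there is none.

Assume (H$_T$), and enlarge $R$ to an integer that also bounds $a$ and the $C^\beta$ norm of $T$ on a cube containing the errors; we restrict $T$ to that cube and extend it to an element of the ball. Choose $a'$ and $T'$ within δ of $a$ and $T$. Let $g\in\mathcal F(m,b)$. Then the element of $\mathcal N$ nearest to $g$ satisfies (6.1).

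Now let $\rho\ge2(h+\delta)$, and let $t\in\mathcal N$ not be ρ-close to $g$. We can write

$$v_i-T'(v_{i-1},\dots,v_{i-p})=u_i+(g-t)(X_i)-c_i,$$

where $c_i$ depends only on the past. Given the past, $|(g-t)(X_i)-c_i|>\rho$ with probability greater than $1/256$. Independently, $u_i$ lies within $z=\min(\rho/2,1)$ of the endpoint of the same sign with probability at least $c_0z^\kappa$. When both events occur, (6.1) fails. So $t$ satisfies (6.1) with probability at most $\exp(-(n-p)c_0z^\kappa/256)$.

A union bound over $\mathcal N$ shows that, for $m\le cn/\ell$, the accuracy at level $1/n$ is

$$C\{b+n^{-A}+\delta+(m\ell/n)^{1/\kappa}\},$$

where the last term is absent if $\kappa=0$. The candidate is eligible for some $\delta\asymp m^{-\beta/p}$. Taking $m\asymp n^{1/(1+\kappa\gamma)}/\ell^2$ proves (b). □

### 6.2. Proof of Proposition 2

Compare $f_0=0$ with a smooth bump $f_1\in\Sigma(\alpha,L)$ of height $c\rho$, supported on a cube of volume $\rho^{d/\alpha}$. It suffices to show that the two laws of the data are at total variation distance at most $1/2$.

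If $\rho^{d/\alpha}=1/(2n)$, then with probability at least $1/2$ no design point falls in the cube. This proves the first case.

In the second case, with probability $1-o(1)$ none of $X_1,\dots,X_p$ falls in the cube. Given the design and the previous responses, $Y_i$ is uniform on an interval of length $2a$ under both hypotheses. The two centres differ by at most $C\sum_{l=0}^p|f_1(X_{i-l})|$. Coupling step by step bounds the total variation distance by $Cn\rho^{1+d/\alpha}+o(1)$. Take ρ to be a small multiple of $n^{-\alpha/(\alpha+d)}$. □

### 6.3. Proof of Proposition 3

Let $N=2m\ell$, and cut $[-n,n)$ into $2n^2$ intervals of length $1/n$. For each choice of $N$ intervals, let $P$ be the standard Gaussian law on $\mathbb R^n$, conditioned on $\varepsilon_i$ lying in the $i$th chosen interval for all $i\le N$. This gives $(2n^2)^N\le\exp(5m\ell^2)$ laws.

With probability at least $1-me^{-2\ell}\ge1-1/n$, each cell of $\mathcal I_m$ contains some $X_i$ with $i\le N$. On that cell, estimate $g$ by $Y_i$ minus the midpoint of the $i$th interval. The error is at most $2b+1/n$, so $V_P(m)\le1/n$.

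A mixture of these laws is within $2ne^{-n^2/2}$ of the standard Gaussian law in total variation. Under Gaussian errors, compare $f_0=0$ with $f_1=\frac12\sqrt{D/n}\,\mathbf 1_I$, where $I\in\mathcal I_D$. The Kullback divergence is $1/8$, so the total variation distance is at most $1/4$. Since $\|f_1\|_\circ=\frac14\sqrt{D/n}$, any estimator has error at least $\frac18\sqrt{D/n}$ with probability at least $3/8$ under one of the two functions. The conclusion follows for some component of the mixture. □

## 7. Proofs of Theorems 1 and 2

We use Hoeffding's (1963) inequality for sampling without replacement. In a uniform subset of size $r$ of a finite set, the proportion of marked elements exceeds its mean by $z$ or more with probability at most $e^{-2rz^2}$. The same bound holds for deviations below the mean.

Put $\delta_0=b/s=2^{-13}\ell^{-2}$, and let $\mathcal B'=\prod_{h=1}^\ell[-(\frac18+\delta_0)^h,(\frac18+\delta_0)^h]$.

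**Claim 1.** *For $\zeta\in\mathcal B'$, the function $\lambda_\zeta$ is a probability density bounded by $2\varphi$. For every law ν on $[-\delta_0,\delta_0]$, there is a map $\zeta\mapsto\zeta^\nu$ from $\mathcal B$ into $\mathcal B'$ such that:*

*(a) $\nu*\lambda_\zeta$ and $\lambda_{\zeta^\nu}$ are within $n^{-2}$ in total variation;*

*(b) if ζ is uniform on $\mathcal B$, then $\zeta^\nu$ has density at most $\exp(2^{-10})$ with respect to the uniform law on $\mathcal B'$.*

*Proof.* For real $x,y$ we have $|\cosh(x+iy)|\ge\cosh x\,|\cos y|$. Hence $|\varphi(x+z)|\le(e/\cos1)\varphi(x)\le6\varphi(x)$ for complex $|z|\le1$. Cauchy's estimate gives $|\varphi_h|\le6\varphi$ for all $h$. Since $\frac18+\delta_0\le\frac17$ and $6\sum_{h\ge1}7^{-h}=1$, we obtain $0\le\lambda_\zeta\le2\varphi$. Moreover $\int\varphi_h=0$ for $h\ge1$, so $\lambda_\zeta$ is a density.

Let $\mu_l=\int(-r)^l\,\nu(dr)$. Taylor's formula gives $\nu*\varphi_h=\sum_{l\ge0}\binom{h+l}{h}\mu_l\varphi_{h+l}$. With $\zeta_0=1$, it follows that

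$$\nu*\lambda_\zeta=\varphi+\sum_{h\ge1}\zeta_h'\varphi_h,\qquad \zeta_h'=\sum_{l=0}^{h\wedge\ell}\binom hl\mu_{h-l}\,\zeta_l .$$

For $\zeta\in\mathcal B$, the binomial formula gives $|\zeta_h'|\le(\frac18+\delta_0)^h$. Put $\zeta^\nu=(\zeta_1',\dots,\zeta_\ell')$. The omitted terms have $\mathbb L^1$ norm at most $6\sum_{h>\ell}7^{-h}=7^{-\ell}\le n^{-2}$, which proves (a).

The map $\zeta\mapsto\zeta^\nu$ is affine and triangular with unit diagonal, so it preserves volume. The density in (b) is therefore at most

$$\frac{\operatorname{vol}\mathcal B'}{\operatorname{vol}\mathcal B}=\prod_{h\le\ell}(1+8\delta_0)^h\le e^{8\delta_0\ell^2}=\exp(2^{-10}).\qquad\square$$

To prove Theorem 1(i), we condition on $\varepsilon$ and treat it as fixed. For $I\in\mathcal I_D$, let $\theta_I$ be the midrange of $f$ on $I$. Then $|\theta_I|\le n$ and $|f-\theta_I|\le b$ on $I$. Let $\nu_I$ be the law of $(f(X)-\theta_I)/s$ for $X$ uniform on $I$. For a cell $J$ with parent $I$, put

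$$\vartheta_J=\theta_I+G_J,\qquad p_J=(\vartheta_J,\zeta_J^{\nu_I}),\qquad e_{j,J}=\hat\theta_{j,J}-\vartheta_J .$$

The *view* $\mathcal V$ consists of the $p_J$, the new sample, and the internal randomness of the candidates. Write $\pi=(\pi_1,\pi_2)$, and let $\omega=\pi_2\circ\pi_1^{-1}$ be the pairing of twins.

The errors $e_{j,J}$ are functions of $\mathcal V$. Moreover $Z_{j,J}=\theta_I+e_{j,J}$, so for $J\in\mathcal L_1$,

$$Z_{j,J}-Z_{j,\omega(J)}=e_{j,J}-e_{j,\omega(J)}. \tag{7.1}$$

Consequently the $\hat\rho_j$ and $\hat\jmath$ are functions of $(\mathcal V,\omega)$.

**Claim 2.** *The law of $(\pi,\mathcal V)$ is within $1/n$ in total variation of a law $\mathbb P^*$ with the following property. For every $\mathcal T\subset\mathcal I_D$, there is a law $\mathbb Q_{\mathcal T}$ such that*

$$\mathbb P^*\le e^{k|\mathcal T|/256}\,\mathbb Q_{\mathcal T}.$$

*Under $\mathbb Q_{\mathcal T}$, π has its original law, and the conditional law of $\mathcal V$ given π depends only on the restrictions of $\pi_1$ and $\pi_2$ to $(\mathcal I_D\setminus\mathcal T)\times\{1,\dots,k\}$.*

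*Proof.* Condition on π and the masks. The pairs $(X_i',Y_i')$ are independent. Each $X_i'$ has law μ, because all parents have the same mass and the same number of children. Given that $X_i'$ lies in a cell $J$ with parent $I$, the variable $(Y_i'-\varepsilon_i-\vartheta_J)/s$ has law $\nu_I*\lambda_{\zeta_J}$.

Define $\mathbb P^*$ by replacing this law with $\lambda_{\zeta_J^{\nu_I}}$. By Claim 1(a), the total cost is at most $1/n$. Under $\mathbb P^*$, the law of the new sample given π and the $p_J$ depends only on the $p_J$.

Let $Q$ be the uniform law on $[-(2^{10}+1)n,(2^{10}+1)n]\times\mathcal B'$. Given π, the $p_J$ are independent. By Claim 1(b), each has density at most $(1+2^{-10})\exp(2^{-10})\le e^{1/512}$ with respect to $Q$. Define $\mathbb Q_{\mathcal T}$ by drawing $p_J$ from $Q$ for the $2k|\mathcal T|$ children of the cells in $\mathcal T$, and leaving the rest of the construction unchanged. □

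Let $w_j$ be the lower median of $(e_{j,J})_{J\in\mathcal L_2}$, and let

$$\mathcal E_j=\{J\in\mathcal L_1:\ |e_{j,J}-w_j|>\hat\rho_j\}.$$

**Claim 3.** *With $\mathbb P^*$-probability at least $1-2/n$, we have $|\mathcal E_j|\le M/4$ for all eligible $j$.*

*Proof.* Take $\mathcal T=\mathcal I_D$. Under $\mathbb Q_{\mathcal T}$, the pairing ω is a uniform bijection independent of $\mathcal V$. Fix $j$ and condition on $\mathcal V$.

Let $H$ consist of the $M/8$ cells of $\mathcal L_1$ with the largest errors $e_{j,J}$. At least half of the cells of $\mathcal L_2$ have error at most $w_j$. By Hoeffding's inequality, except with probability $e^{-M/64}$, more than $M/32$ cells $J\in H$ satisfy $e_{j,\omega(J)}\le w_j$.

By (7.1) and the definition of $\hat\rho_j$, one of these cells satisfies $e_{j,J}\le w_j+\hat\rho_j$. Then so does every cell of $\mathcal L_1\setminus H$. Thus at most $M/8$ cells of $\mathcal L_1$ have error above $w_j+\hat\rho_j$. The same argument applies to errors below $w_j-\hat\rho_j$.

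There are at most $e^{M/256}$ eligible indices. By Claim 2, the $\mathbb P^*$-probability of failure is at most

$$2\,e^{M/256}\,e^{M/256}\,e^{-M/64}=2e^{-M/128}\le2/n.\qquad\square$$

Let $N_I$ be the number of $l\le k$ such that $\pi_1(I,l)\in\mathcal E_{\hat\jmath}$.

**Claim 4.** *With $\mathbb P^*$-probability at least $1-1/n$, we have $N_I-N_{I'}<k/4$ for all $I,I'\in\mathcal I_D$.*

*Proof.* Fix $I\ne I'$ and take $\mathcal T=\{I,I'\}$. Under $\mathbb Q_{\mathcal T}$, condition on ω, on $\mathcal V$, and on the restriction of $\pi_1$ to the other parents.

The set $\mathcal E_{\hat\jmath}$ is then fixed, since it is a function of $(\mathcal V,\omega)$. This is why no union bound over $j$ is needed here. The restriction of $\pi_2=\omega\circ\pi_1$ to the other parents is fixed too. By Claim 2, and because $\pi_1$ and ω are independent, $\pi_1(\{I\}\times\{1,\dots,k\})$ is a uniform subset of size $k$ of the $2k$ remaining cells of $\mathcal L_1$.

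So $N_I$ has conditional mean $(N_I+N_{I'})/2$. The event $N_I-N_{I'}\ge k/4$ is a deviation of $1/8$ in proportion, and has $\mathbb Q_{\mathcal T}$-probability at most $e^{-k/32}$. Its $\mathbb P^*$-probability is at most $e^{k/128-k/32}\le e^{-3\ell}\le n^{-3}$. There are at most $n^2$ pairs $(I,I')$. □

*Proof of Theorem 1(i).* We may assume that some index is eligible. By Claim 2, the events of Claims 3 and 4 hold together with true probability at least $1-4/n$.

On their intersection $\sum_IN_I\le kD/4$, so some $I'$ has $N_{I'}\le k/4$. Hence $N_I<k/2$ for every $I$. More than half of the numbers $Z_{\hat\jmath,\pi_1(I,l)}$ then lie within $\hat\rho_{D,b}$ of $\theta_I+w_{\hat\jmath}$, and so does their median. Therefore $\|\hat f_{D,b}-f-w_{\hat\jmath}\|_\infty\le\hat\rho_{D,b}+b$. □

For part (ii), we show that an accurate estimator tolerates bounded extra noise.

**Claim 5.** *Let $\hat g$ have accuracy ρ at level η on $\mathcal F(m,b^+)$ under $P$. Let $t\in S_m$ satisfy $\|t\|_\infty+b^+\le n^2$, and let $w$ be measurable with $|w|\le b^+$. Suppose that*

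$$Y_i=t(X_i)+w(X_i,\tau_i)+\varepsilon_i,$$

*where $\varepsilon$ has law $P$ and the $\tau_i$ are i.i.d. uniform on $[0,1]$, independent of the design and the errors. Then $\hat g$ is $(\rho+b^+)$-close to $t$ with probability at least $1-\eta$.*

*Proof.* Attach independent uniform variables $\tau_I'$ to the cells $I\in\mathcal I_N$. Put $g(x)=t(x)+w(x,\tau_I')$ for $x\in I$. Every realization of $g$ belongs to $\mathcal F(m,b^+)$. So, with data generated from $g$, the estimator is $(\rho+b^+)$-close to $t$ with probability at least $1-\eta$.

Given a design with no two points in the same cell of $\mathcal I_N$, these data have the law stated in the claim. The other designs have probability at most $n^2/N$. Let $N\to\infty$. □

*Proof of Theorem 1(ii).* Let $P$ be the law in the statement. We make two modifications to the new sample.

First, we replace $\varepsilon$ by a coupled vector with law $P$. The coupling fails with probability at most $1/n$. For $\zeta\in\mathcal B$ we have $\|\lambda_\zeta'\|_1\le6\sum_{h\ge0}(h+1)8^{-h}\le8$. So shifting each $Y_i'$ by at most $b/n^2$ costs at most $4nb/(n^2s)\le1/n$ in total variation.

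Second, we replace $W_i$ by 0 when $|W_i|>2\ell$. Since $\lambda_\zeta\le2\varphi$, this changes the sample with probability at most $(8/\pi)ne^{-2\ell}\le1/n$.

Condition on π and the masks. The modified sample has the form in Claim 5, with $t=\vartheta_J$ on $J$ and a perturbation bounded by $b+2\ell s\le b^+$. The bound $\|t\|_\infty+b^+\le n^2$ holds for $n$ larger than a numerical constant. Hence, with probability at least $1-\eta-3/n$, there is a constant $c$ such that

$$\mu\big(|\hat g_{j,m,b^+}-t-c|>\rho+b^+\big)\le1/256 .$$

This exceptional set covers more than a quarter of at most $m/64=M/32$ cells. On all the other cells, $|e_{j,J}-c|\le\rho+b^+$. By (7.1), $\hat\rho_{D,b}\le\hat\rho_j\le2(\rho+b^+)$. □

*Proof of Theorem 2.* Let $b_*$ be the smallest element of $\mathcal G$ with $b_*\ge b_D(f)$ and $Kb_*^+\ge V$. It exists because $b_D(f)\le n$ and $V\le n$.

Apply Theorem 1(i) to all runs $(D',b)$ with $b_{D'}(f)\le b$. Apply Theorem 1(ii) to all runs $(D,b)$ with $b\ge b_*$. Since $|\mathcal G|\le(A+3)\ell$, all the conclusions hold together with probability at least $1-C_A\ell(\eta+\ell/n)$.

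On this event, for every $b\ge b_*$,

$$\hat\rho_{D,b}\le2(Kb^++V+b^+)\le6Kb^+ .$$

So $b$ is active and $D(b)\ge D$. The partitions are nested, so $b_{D(b)}(f)\le b$, and therefore $\|\hat f_b-f\|_\circ\le7Kb^+$.

It follows that $b_*$ satisfies (2.1), whence $\hat b\le b_*$. Applying (2.1) to $\hat b$ with $b_1=b_*$ gives $\|\tilde f-f\|_\circ\le21Kb_*^+$. Finally,

$$Kb_*^+\le2\{2^{15}K\ell^3(b_D(f)+n^{-A})+V\}.\qquad\square$$

*Proof of Corollary 1.* For each $j$ and $m$ such that $v=\inf_{P\in\mathcal P_j}V_P(m)$ is finite, choose a law in $\mathcal P_j$ and a number $V\le\min(n,v+n^{-A})$ that is admissible for this law in the definition of $V_P(m)$. Take the corresponding estimators as the $\hat g_{j,m,b}$. Take 0 for the other pairs $(j,m)$. Apply Theorem 2 with the value of $D$ that minimizes (4.1). □

## 8. Proof of Theorem 3

Let $b\ge LD^{-\alpha}$, and write $u\in[0,1)$ for the rescaled position in a cell. On $I\in\mathcal I_D$, Taylor's formula at the left endpoint gives $f=P_I(u)+r_I(u)$. Here $P_I$ has degree at most $q$ and coefficients bounded by $n$. The remainder $r_I$ is bounded by $b$ and is $b$-Lipschitz. Put $\theta_I=P_I(0)$, which is the value of $f$ at the left endpoint of $I$.

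Consider the constant function and the Haar functions, with values $0,\pm1$, of the dyadic intervals of length greater than $2^{-2\ell}$. The coefficient of $r_I$ on the constant is at most $b$ in absolute value. Its coefficient on the Haar function of an interval of length $z$ is at most $bz$. These bounds sum to $(2\ell+1)b$. The expansion approximates $r_I$ uniformly within $bn^{-2}$.

*The new masks.* For each $J$, draw independently:

- a polynomial of degree at most $q$, with coefficients uniform on $[-2^{10}(q+1)n,\,2^{10}(q+1)n]$, whose constant coefficient is called $G_J$;
- a combination of the constant and Haar functions above, with coefficients uniform on $[-2^{12}\ell b,\,2^{12}\ell b]$.

In Step 3, place $X_i'$ at the same rescaled position in $J_i$ as $X_i$ has in its own cell. To form $Y_i'$, add to $Y_i$ the two masks of $J_i$ evaluated at that position, and an independent variable uniform on $[-b,b]$.

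Let $p_J$ be the list of coefficients of $P_I$ and of the expansion of $r_I$, each increased by the corresponding mask coefficient. One of its coordinates is $\vartheta_J=\theta_I+G_J$. Replacing $r_I$ by its expansion costs at most $1/n$ in total variation, because of the added uniform variable. After this replacement, the law of the new sample depends only on the $p_J$.

A uniform variable on $[-a,a]$, shifted by at most $z$, has density at most $e^{z/a}$ with respect to the uniform law on $[-a-z,a+z]$. Multiplying over the coordinates, $p_J$ has density at most

$$\exp\{2^{-10}+(2\ell+1)/(2^{12}\ell)\}\le e^{1/512}$$

with respect to one fixed law. So Claim 2 holds.

*The new outputs.* In Step 4, choose on each $J$ a polynomial $\hat P$ of degree at most $q$ that minimizes, within $b$, the $3/4$-quantile of $|\hat g_{j,m,b^+}-\hat P|$ on $J$. It can be chosen measurably among polynomials with rational coefficients. Set $\hat\theta_{j,J}=\hat P(0)$.

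Claims 3 and 4 are unchanged. The medians of Step 5 therefore estimate all the $\theta_I$ within $\hat\rho_{D,b}$, up to a common constant. On each cell $I$, define $\hat f_{D,b}$ by Lagrange interpolation of these medians at $q+1$ consecutive left endpoints, including that of $I$. The interpolation has bounded norm and reproduces polynomials of degree at most $q$. By Taylor's formula, the error is at most $C_q(\hat\rho_{D,b}+b)$. This proves (i).

For (ii), the added uniform variable absorbs shifts of size $b/n^2$ at total cost at most $1/n$. Let $t$ be the piecewise polynomial equal on $J$ to $P_I$ plus the polynomial mask. The new responses differ from $t(X_i')+\varepsilon_i$ by at most $2b+2^{12}(2\ell+1)\ell b\le b^+$. For $n\ge n_0(q)$, Claim 5 applies with the same proof.

On all but $M/32$ cells, it follows that $|\hat P-t-c|\le2(\rho+b^+)+b$ on at least half of the cell. By Remez's inequality, a polynomial of degree at most $q$ that is bounded by 1 on a subset of $[0,1]$ of measure $1/2$ is bounded by $C_q$ on $[0,1]$. Hence $|e_{j,J}-c|\le C_q(\rho+b^+)$ on these cells, which proves (ii).

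Finally, $LD^{-\alpha}$ decreases with $D$. The proofs of Theorem 2 and Corollary 1 therefore apply, once Section 2.3 is restricted to $D>q$ and its constants 6 and 14 are replaced by suitable constants depending on $q$. □
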